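# Thin Sets Need Not Be Known in Advance: Minimax Learning of All Submanifold Integrals from One Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameters identified on "thin sets" are often integrals of a regression function over submanifolds. With $d$ covariates and Hölder smoothness $s$, undersmoothing estimates the integral over a prespecified $m$-dimensional submanifold at rate $n^{-s/(2s+d-m)}$. We determine what one fitted regression can deliver when the submanifold is named only afterwards. Under explicit smoothness conditions, a single fit that does not use $s$ is rate-optimal for prediction and estimates the integrals over all $\beta$-smooth submanifolds at once at rate $n^{-s/(2s+d-m+m/\beta)}$. No procedure has a better simultaneous rate, while linear smoothers tuned for prediction gain nothing from integration. Our main theorem gives, up to constants, the whole frontier between prediction error and plug-in error. The frontier has a plateau: over a polynomially wide range, giving up predictive accuracy buys nothing. The lower bound rests on a random smooth submanifold whose overlap with an independent copy has exponential moments.

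## 1 Introduction

Policy questions often concern people at a margin, such as those who are just eligible for a program. These people occupy a set of Lebesgue measure zero, a *thin set* in the language of Khan and Tamer (2010). Chen and Gao (2025) express parameters of this kind as integrals
$$
L(h_0)=\int_{\mathcal M}h_0\,w\,d\mathcal H^m \tag{1}
$$
of a regression function $h_0$ over an $m$-dimensional submanifold $\mathcal M\subset\mathbb R^d$. For Hölder smoothness $s>m/2$, they prove that the minimax rate is
$$r_n^*:=n^{-\frac{s}{2s+d-m}}.$$
This is faster than the rate $\rho_n^0:=n^{-s/(2s+d)}$ for $h_0$ itself. They attain it by plugging in an undersmoothed sieve estimator.

That estimator is tuned to $m$ and is suboptimal for prediction. Its guarantee also requires $\mathcal M$ to be fixed before the data are seen. In applications, a regression is often trained once for prediction and then used to evaluate many margins, some suggested by the fit itself. Does the gain from integration survive? How much predictive accuracy must be given up to obtain it?

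We answer these questions for submanifolds of Hölder smoothness $\beta$. The answers involve a third rate,
$$\bar r_n:=n^{-\frac{s}{2s+d-m+m/\beta}}.$$
For this summary, suppose $s>m/2$, $\beta\ge\max\{2,m/2\}$, and that $w$ has smoothness at least $m/2$. The theorems need less.

First, **one fit suffices**. We construct a fit $\hat h$ that uses none of $s$, $m$, $\beta$. It predicts at the optimal rate $\rho_n^0$, and the largest error of $L(\hat h)$ over all submanifolds and weights is $O(\bar r_n)$. No procedure has a smaller simultaneous error, even if it re-estimates for each submanifold. Thus integration removes $m(1-1/\beta)$ dimensions, rather than $m$, when the thin set may be chosen from the data.

Second, **the fit must be nonlinear**. A linear smoother that predicts at rate $\rho_n^0$ has worst-case plug-in error of order at least $\rho_n^0$, even on flat submanifolds. This holds although linear smoothers are rate-optimal for each of the two tasks separately.

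Third, and this is the main result, we find **the exact trade-off**. Let $R_n(\rho)$ be the smallest worst-case plug-in error, at a nonrandom submanifold, among fits with prediction error at most $\rho$. For all $\rho\ge C\rho_n^0$,
$$
R_n(\rho)\asymp\max\Big\{r_n^*,\ \min\big\{\bar r_n,\ (n\rho^2)^{-s/d}\big\}\Big\}. \tag{2}
$$
Let $\bar\rho_n$ and $\rho_n^*$ be the values of $\rho$ at which $(n\rho^2)^{-s/d}$ equals $\bar r_n$ and $r_n^*$. Then (2) has three regimes.

| Allowed prediction error | Best plug-in error | Attained by |
|---|---|---|
| $C\rho_n^0\le\rho\le\bar\rho_n$ | $\bar r_n$ | the nonlinear fit |
| $\bar\rho_n\le\rho\le\rho_n^*$ | $(n\rho^2)^{-s/d}$ | partial undersmoothing |
| $\rho\ge\rho_n^*$ | $r_n^*$ | full undersmoothing |

For example, take $d=5$, $m=4$, $s=3$ and $\beta=4$. At the optimal prediction error $n^{-3/11}$, linear smoothers have plug-in error $n^{-3/11}$ at best, and our fit has $n^{-3/8}$. No fit improves on $n^{-3/8}$ until its prediction error reaches $n^{-3/16}$. The Chen–Gao rate $n^{-3/7}$ forces a prediction error of at least $n^{-1/7}$.

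The difficult part is the plateau in the first regime. The risk $R_n$ takes no supremum inside the expectation, so entropy bounds for a supremum do not apply. A fit could also try to undersmooth only near the most plausible submanifolds, and its budget allows polynomially many false guesses. To rule this out, we hide a signal along a submanifold that is tilted at random at every scale. A bound on all moments of its overlap with an independent copy then gives the lower bound with no logarithmic loss.

### Related Literature

The closest paper is Chen and Gao (2025), whose theory is applied to treatment assignment by Chen, Chen and Gao (2025). Their rate is the third regime of (2). Our results show that the loss of predictive accuracy in their estimator is necessary for any plug-in method with that rate. Undersmoothing for functionals goes back at least to Goldstein and Messer (1992) and Newey (1994).

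Bickel and Ritov (2003) ask when a rate-optimal estimator can be plugged into many root-$n$ estimable functionals. They give negative results for large classes of functionals and positive results for small ones. Our functionals are irregular. Cai, Low and Zhao (2007) find a logarithmic trade-off between global risk and risk at a point, which is the nearest precedent for Theorem 2(1). Derumigny and Schmidt-Hieber (2023) prove general bias–variance trade-offs. Our change of measure follows the constrained risk inequality of Brown and Low (1996). To our knowledge, neither (2) nor the separation between linear and nonlinear fits has appeared before.

Our estimator is the smoothest function that passes a family of residual tests. This principle is due to Nemirovski (1985); see also Grasmair, Li and Munk (2018). The use of blocks of size $\log n$ comes from block thresholding (Cai, 1999). The encoding of smooth functions by linked polynomial pieces is due to Kolmogorov and Tikhomirov (1959). It has been used to detect filaments and surfaces by Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010), and it explains the term $m/\beta$.

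Our prior is inspired by the unpredictable lattice paths of Benjamini, Pemantle and Peres (1998), used for detection lower bounds by Arias-Castro, Candès, Helgason and Zeitouni (2008). Here we need smooth submanifolds of any dimension, which may intersect typically, together with the exact polynomial order of their overlap.

**Organization of the Paper.** Section 2 gives the setup and examples. Section 3 states the lower bounds. Section 4 constructs the fit and establishes (2). Section 5 treats simultaneous inference. The Appendix builds the random submanifold and then gives all proofs.

## 2 Setup and Examples

### 2.1 Setup

Let $\mathcal X=[0,1]^d$, $1\le m<d$ and $k:=d-m$. For $t>0$, let $l$ be the largest integer strictly below $t$. The norm $\|f\|_{\Lambda^t}$ is the largest of the sup-norms of the derivatives of order at most $l$ and the $(t-l)$-Hölder constants of those of order $l$. For vector-valued $f$ we maximize over components. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

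**Assumption 1 (Regression Model).** The data $(Y_i,X_i)_{i\le n}$ are i.i.d. with $Y_i=h_0(X_i)+\epsilon_i$, where:

1. $X_i$ has a density on $\mathcal X$ with values in $[1/C_0,C_0]$;
2. $\|h_0\|_{\Lambda^s}\le1$;
3. $\mathbb E[e^{t\epsilon_i}\mid X_i]\le e^{t^2/2}$ for all real $t$.

Write $\mathcal P_s$ for the set of such laws.

**Assumption 2 (Thin Sets).** Fix $\beta>1$, $\gamma>0$ and $B\ge1$. After a permutation of the coordinates, $x=(u,z)\in[0,1]^m\times[0,1]^k$, and $\mathcal M$ is the graph of a map $\varphi:[0,1]^m\to[0,1]^k$ with $\|\varphi\|_{\Lambda^\beta}\le B$. The weight, as a function of $u$, satisfies $\|w\|_{\Lambda^\gamma}\le B$.

Write $\mathfrak M$ for the resulting class of functionals (1). With $a(G):=\det(I+G^\top G)^{1/2}$,
$$
L(h)=\int_{[0,1]^m}h(u,\varphi(u))\,\omega(u)\,du,\qquad \omega:=w\cdot a(\nabla\varphi).
$$
The density $\omega$ has bounded $\Lambda^\alpha$ norm, where $\alpha:=\min\{\gamma,\beta-1\}$. The *flat* class $\mathfrak F\subset\mathfrak M$ has $\varphi$ affine and $w\equiv1$.

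By a partition of unity, an integral over a compact $\Lambda^\beta$ submanifold of the interior of $\mathcal X$ is a finite sum of such functionals with the same $\alpha$; see Appendix A of Chen and Gao (2025). Our upper bounds therefore cover those submanifolds too.

A *fit* is a function $\hat h(x)$ that is jointly measurable in $x$ and the data, and bounded in $x$ for each sample. It is *linear* if $\hat h(x)=\sum_iW_i(x)Y_i$ with weights that depend only on the covariates. Its prediction error, plug-in risk and simultaneous risk are
$$
\mathrm{PE}(\hat h):=\sup_{\mathcal P_s}\big(\mathbb E\|\hat h-h_0\|_2^2\big)^{1/2},
$$
$$
R(\hat h;\mathfrak M):=\sup_{\mathcal P_s}\sup_{L\in\mathfrak M}\mathbb E|L(\hat h-h_0)|,\qquad
U(\hat h;\mathfrak M):=\sup_{\mathcal P_s}\mathbb E\sup_{L\in\mathfrak M}|L(\hat h-h_0)|.
$$
Outer expectations are used where needed. The frontier is
$$R_n(\rho):=\inf\{R(\hat h;\mathfrak M):\mathrm{PE}(\hat h)\le\rho\}.$$

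Very rough classes bring in one more rate, $\tilde r_n:=n^{-(s+\alpha)/(2s+d)}$. The next condition says that $\tilde r_n=o(\bar r_n)$.

**Assumption 3 (Limited Roughness).** $\dfrac{s+\alpha}{2s+d}>\dfrac{s}{2s+k+m/\beta}$.

This holds if $\alpha\ge m(1-1/\beta)/2$, and so whenever $\beta,\gamma\ge m/2$.

Assumptions 1 and 2 are maintained throughout, and Assumption 3 is imposed only where stated. Positive constants $c,C$ depend only on the fixed parameters, never on $n$, $\rho$ or the fit. All statements are for sufficiently large $n$.

### 2.2 Motivating Examples

**Example 1 (Margins of Eligibility Rules).** Let $h_0$ be a conditional average treatment effect. In an experiment with known assignment probabilities, it is the regression of a transformed outcome on $X$. Consider the rule that treats type $(u,z)$ when $z\ge\varphi(u)$, in a population with known density $f$. The marginal welfare gain from lowering the cutoff is $\int (h_0f)(u,\varphi(u))\,du$. If one estimate of $h_0$ is released and others later evaluate their own rules with it, the relevant risk is $R$.

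**Example 2 (Partial Means).** Averaging $h_0$ over $m$ covariates while holding the others fixed gives a partial mean (Newey, 1994). Holding linear indices fixed instead gives integrals over tilted flat sets, as in $\mathfrak F$.

**Example 3 (Searching for a Margin).** An analyst may report the margin with the largest estimated effect. The expected error of the report is at most $U$, and the expected regret of the choice is at most $2U$.

## 3 Minimax Rates of Estimation: Lower Bounds

The results of this section hold for every $s>0$. They use only a known uniform design and binary outcomes.

### 3.1 Case 1: Curved Thin Sets

**Theorem 1 (Lower Bound for the Frontier).** Suppose $\beta>2m/d$. For every $\rho>0$, every fit with $\mathrm{PE}(\hat h)\le\rho$ satisfies
$$
R(\hat h;\mathfrak M)\ge c\,\min\big\{\bar r_n,\ (n\rho^2)^{-s/d}\big\}.
$$

The condition on $\beta$ is automatic for $\beta\ge2$. The proof uses only $w\equiv1$, and it uses the bound on prediction error only at $h_0=0$.

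### 3.2 Case 2: Flat Thin Sets

Recall that $\rho_n^*=n^{-(s-m/2)/(2s+k)}$.

**Theorem 2 (Necessity of Undersmoothing).** Let $\rho_n^0\le\rho\le\infty$ and $\mathrm{PE}(\hat h)\le\rho$. Then:

1. $R(\hat h;\mathfrak F)\ge c\,\big(n^{-1}\log(e+\rho_n^*/\rho)\big)^{s/(2s+k)}$.
2. If $\hat h$ is linear, then also $R(\hat h;\mathfrak F)\ge c\,(n\rho^2)^{-s/d}$.

By part 1, a fit that attains $r_n^*$ on flat sets has prediction error at least $c\rho_n^*$. For $s\le m/2$ its prediction error cannot tend to zero. By part 2, a linear fit with prediction error $O(\rho_n^0)$ has plug-in risk at least $c\rho_n^0$.

### 3.3 Case 3: Thin Sets Chosen from the Data

The next bound covers every method, including those that tune or debias separately for each functional.

**Theorem 3 (Lower Bound for Simultaneous Estimation).** For every collection of estimators $(\hat L)_{L\in\mathfrak M}$,
$$
\sup_{\mathcal P_s}\mathbb E\sup_{L\in\mathfrak M}|\hat L-L(h_0)|\ge c\,\max\{\bar r_n,\tilde r_n\}.
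$$

## 4 Rate-Optimal Estimation

### 4.1 Construction of the Fit

Fix an integer $p\ge2$, which serves as an upper bound for $s$ and $\beta$. The letters $J$ and $K$ denote powers of two. We use $1\le J\le J_n$, where $J_n$ is the largest power of two with $J_n^d\le n/\log^2n$.

**Local polynomials.** For $\nu\in\{0,\dots,J\}^d$, define
$$Q_\nu:=\{x\in\mathcal X:|Jx-\nu|_\infty\le1\},\qquad\chi_\nu(x):=\prod_{l=1}^d(1-|Jx_l-\nu_l|)_+.$$
The $\chi_\nu$ sum to one on $\mathcal X$. An array $\theta=(\theta_{\nu,\iota})$, with $\iota$ a multi-index of order at most $p$, defines
$$
\pi_\nu(x):=\sum_\iota\theta_{\nu,\iota}(Jx-\nu)^\iota,\qquad F_J[\theta]:=\sum_\nu\chi_\nu\pi_\nu .
$$
Let $\hat\theta_J$ be the array obtained by least squares on each box $Q_\nu$, using the minimum-norm solution if necessary. For a finite signed measure $D$, define the vector $v_J(D)$ by $D(F_J[\theta])=v_J(D)^\top\theta$.

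**Sheets.** For each $m$, choose the power of two $K_0$ with $\log n\le K_0^m<2^m\log n$. For $K_0\le K\le n$, a *block* is a dyadic subcube of $[0,1]^m$ of side $K_0/K$. It consists of $K_0^m$ cells of side $1/K$.

Let $\Delta\in[n^{-p},n]$ be an integer power of two. A *code* of precision $\Delta$ is a function on a block with two properties:

- On each cell it is a polynomial of degree at most $p$ in $K(u-\text{center})$, with coefficients in $\Delta\mathbb Z\cap[-n,n]$.
- The polynomials of adjacent cells differ by at most $C_2\Delta$ on the union of the two cells.

The constant $C_2=C_2(d,p)$ is fixed in Lemma C.1. A *sheet* is a functional
$$f\mapsto\int_I f(u,\Pi\varphi(u))\,\omega(u)\,du.$$
Here $\omega$ and the components of $\varphi$ are codes on a common block, $I$ is that block or one of its $2^m$ dyadic children, and $\Pi$ is the projection onto $[0,1]^k$. We allow all $m$ and all permutations of the coordinates.

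**Tests.** The set $\mathcal T_J$ contains two kinds of vectors.

- It contains $v_J(D)$ whenever $D$ is a sheet or a difference of two sheets.
- Split the entries of $\theta$ into groups of size $\lceil\log n\rceil$, one of which may be smaller. For each group, $\mathcal T_J$ contains a $1/2$-net of the unit vectors supported on that group, with at most $5^{\lceil\log n\rceil}$ elements.

**The fit.** For a large constant $C_1=C_1(d,p,C_0)$, call $(\theta_J)_{J\le J_n}$ *$t$-admissible* if the following hold.

- **(A1)** $|v^\top(\theta_J-\hat\theta_J)|\le C_1|v|\sqrt{J^d\log n/n}$ for all $J$ and all $v\in\mathcal T_J$.
- **(A2)** The entries of $\theta_1$ are at most $C_1$ in absolute value. If a box $Q_\nu$ of level $J$ meets a box $Q_{\nu'}$ of level $2J$, the coefficients of $\pi_{\nu'}-\pi_\nu$ in powers of $Jx-\nu$ are at most $C_1J^{-t}$ in absolute value.

Take the largest multiple $t$ of $1/\log n$ in $[0,p]$ for which an admissible family exists. Take the lexicographically smallest such family and set
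$$\hat h:=F_{J_n}[\theta_{J_n}].$$
If there is no such $t$, set $\hat h:=0$.

By Lemma C.1, these are linear programs of size polynomial in $n$. The exponent is large, and we make no claim about practical speed.

### 4.2 One Fit for All Thin Sets

**Theorem 4 (Simultaneous Rates).** Let $0<s\le p$. The fit $\hat h$ satisfies $\mathrm{PE}(\hat h)\le C\rho_n^0$. Under every law in $\mathcal P_s$, there is an event of probability at least $1-2n^{-2}$ on which the following hold.

1. $\|\hat h-h_0\|_\infty\le C(\log n/n)^{s/(2s+d)}$.
2. For every class $\mathfrak M$ with $m<2s$ and $\beta\le p$,
$$\sup_{L\in\mathfrak M}|L(\hat h-h_0)|\le C(\bar r_n+\tilde r_n\log n).$$
3. For every $m<2s$,
$$\sup_{L\in\mathfrak F}|L(\hat h-h_0)|\le C(\log n/n)^{s/(2s+k)}.$$

The bounds in parts 2 and 3 also hold for $U(\hat h;\mathfrak M)$ and $U(\hat h;\mathfrak F)$.

Together with Theorem 3, this determines the simultaneous minimax rate for $s>m/2$ and all $\beta>1$, $\gamma>0$. It is exactly $\bar r_n$ under Assumption 3. Otherwise it is $\tilde r_n$, up to a factor $\log n$. By Theorem 2(1), no fit that predicts at the optimal rate can avoid the logarithm in part 3.

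### 4.3 The Exact Frontier

**Theorem 5 (Frontier between Prediction and Integration).** Suppose $s>m/2$, $\beta>2m/d$, and Assumption 3 holds. There is a constant $C_*$ such that, uniformly over $\rho\ge C_*\rho_n^0$,
$$
R_n(\rho)\asymp\max\Big\{r_n^*,\ \min\big\{\bar r_n,\ (n\rho^2)^{-s/d}\big\}\Big\}.
$$
If only linear fits are allowed, the frontier is of order $\max\{r_n^*,(n\rho^2)^{-s/d}\}$.

On the plateau, the best guarantee at one nonrandom thin set has the same order as the best guarantee at all thin sets together. Among fits that predict well, protection against data-driven selection therefore costs nothing in rate. We do not determine the frontier when the hypotheses of Theorem 5 fail.

### 4.4 Nonlinear Integrals

Let $\phi$ be infinitely differentiable on $\mathbb R\times\mathcal X$, and put
$$\Gamma_L(h):=\int_{\mathcal M}\phi(h(x),x)\,w\,d\mathcal H^m.$$

**Corollary 1 (Plug-In Rate for Nonlinear Integrals).** Suppose $m/2<s\le p$, $m/2\le\beta\le p$ and $\gamma\ge m/2$. On the event of Theorem 4,
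$$\sup_{L\in\mathfrak M}|\Gamma_L(\hat h)-\Gamma_L(h_0)|\le C\bar r_n.$$

Because $\hat h$ is not undersmoothed, this requires no split-sample or leave-one-out correction.

## 5 Simultaneous Inference on Submanifold Integrals

Intervals that cover all $L\in\mathfrak M$ together remain valid however the thin set is selected.

**Proposition 1 (Optimal Length of Simultaneous Intervals).** Suppose the hypotheses of Theorem 5 hold, with $s,\beta\le p$.

1. The intervals $L(\hat h)\pm C\bar r_n$ cover $L(h_0)$ for all $L\in\mathfrak M$ with probability at least $1-2n^{-2}$, uniformly over $\mathcal P_s$.
2. Consider any intervals with simultaneous coverage at least $0.95$ over $\mathcal P_s$. Under a law with $h_0=0$, the supremum of their lengths is at least $c\bar r_n$ with probability at least $0.9-o(1)$.

Thus the fit adapts to $s$, but the length of honest intervals cannot. Low (1997) proves the analogous limitation for intervals at a point.

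# Appendix

## A Random Submanifolds with Small Overlap

We write $\mathbf E$ for expectation over the random objects constructed here. A prime denotes an independent copy.

Let $\psi\in C_c^\infty((-1,1)^k)$ be the $m$-th partial derivative, in the first coordinate, of a bump function, scaled so that $\|\psi\|_2=1$. Put
$$\kappa(y):=\int\psi(z)\psi(z+y)\,dz.$$
Then $\kappa$ is even, $|\kappa|\le\kappa(0)=1$, and $\hat\kappa=|\hat\psi|^2=O(|\xi|^{2m})$ near zero. In particular $\int\kappa=0$. We can therefore fix $y_-$ with $\kappa(y_-)<0$. Set $y_+:=0$.

The first lemma is a version of the classical $L^2$ smoothing estimate for the Radon transform.

**Lemma A.1 (Random Tilts).** Let $I$ be a unit cube in $\mathbb R^m$. Let $\vartheta:I\to\mathbb R^k$ and $\omega:I\to\mathbb C$ be measurable, with $|\omega|\le1$. Let $b\in\mathbb R^k$ and $A\in\mathbb R^{k\times m}$ have independent entries, uniform on $[-M_0,M_0]$ and $[-M_1,M_1]$ respectively. Then
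$$
\mathbf E\Big|\int_I\kappa(\vartheta(u)+Au+b)\,\omega(u)\,du\Big|^2\le C\,M_0^{-k}M_1^{-m},
$$
where $C$ depends only on $\kappa$, $k$ and $m$.

*Proof.* Put $H_\xi(t):=\int_Ie^{i\xi^\top\vartheta(u)}\omega(u)e^{it^\top u}du$. Bound the density of $b$ by $(2M_0)^{-k}$ and apply Plancherel's theorem in $b$. The expectation is then at most
$$CM_0^{-k}\int|\hat\kappa(\xi)|^2\,\mathbf E|H_\xi(A^\top\xi)|^2\,d\xi.$$
The $m$ coordinates of $A^\top\xi$ are independent, and each has density at most $(2M_1|\xi|_\infty)^{-1}$. Also $\int|H_\xi|^2\le(2\pi)^m$ by Plancherel's theorem. Hence $\mathbf E|H_\xi(A^\top\xi)|^2\le C(M_1|\xi|)^{-m}$. Finally, $\int|\hat\kappa|^2|\xi|^{-m}d\xi<\infty$. ∎

**The construction.** Suppose $\beta>2m/d$, and fix $\beta_0\in(2m/d,\beta)$. Let $c_1\le1/4$ be a small constant. Given a thickness $0<\tau\le c_1$, choose $\ell=2^{-N}$ with
$$\tau\le c_1\ell^\beta<2^\beta\tau.$$
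For $0\le j\le N$, let $\mathcal I_j$ be the set of dyadic subcubes of $[0,1]^m$ of side $2^j\ell$. For a cube $I$, let $u\mapsto u_I$ be the translation and dilation that takes $I$ onto $[0,1]^m$.

Fix three smooth functions with values in $[0,1]$:

- $\zeta$ is supported in $(-1,2)^m$ and equals one on $[0,1]^m$;
- $\eta\not\equiv0$ is supported in $(0,1)^m$;
- $\bar\eta$ is supported in $(0,1)^m$ and equals one on the support of $\eta$.

Draw the following independently. The entries of $(A_*,b_*)$ are uniform on $[-1/(8d),1/(8d)]$. The entries of $(A_I,b_I)$ are uniform on $[-1,1]$, for each $I\in\bigcup_j\mathcal I_j$. The signs $\sigma_I$, for $I\in\mathcal I_0$, are uniform on $\{-1,1\}$. Define
$$
\varphi_0(u):=\tfrac12\mathbf 1+A_*u+b_*+\tau\sum_{j=0}^N2^{j\beta_0}\sum_{I\in\mathcal I_j}\zeta(u_I)(A_Iu_I+b_I),
$$
$$
\varphi(u):=\varphi_0(u)+\tau\sum_{I\in\mathcal I_0}\bar\eta(u_I)\,y_{\sigma_I}.
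$$

**Lemma A.2 (Regularity).** If $c_1$ is small enough, then:

1. $\varphi_0$ and $\varphi$ take values in $[1/4,3/4]^k$, and $\|\varphi+\tau y\|_{\Lambda^\beta}\le1$ for $|y|_\infty\le1$;
2. for every $i\ge1$, the derivatives of $\varphi_0$ of order $i$ are bounded by $C_i\tau^{1-i}$.

*Proof.* The supports at each level overlap boundedly. The level-$j$ term therefore has derivatives of order $i$ bounded by $C_i\tau2^{j\beta_0}(2^j\ell)^{-i}$. Its $\Lambda^\beta$ norm is at most
$$C\tau2^{j\beta_0}(2^j\ell)^{-\beta}\le Cc_12^{-j(\beta-\beta_0)}.$$
Similarly, $\|\varphi-\varphi_0\|_{\Lambda^\beta}\le Cc_1$. These bounds sum to at most $1/8$ for small $c_1$. Since $|A_*u+b_*|_\infty\le1/8$ and $\tau\le1/4$, part 1 follows.

For part 2, use $(2^j\ell)^{-i}\le\ell^{1-i}(2^j\ell)^{-\beta}$ and $\ell\ge\tau$, and sum over $j$. ∎

Measure the overlap of two independent copies by
$$
q_I:=\ell^{-m}\int_I\eta(u_I)^2\,\kappa\Big(\frac{\varphi_0(u)-\varphi_0'(u)}{\tau}\Big)du,\qquad S:=\sum_{I\in\mathcal I_0}q_I^2 .
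$$
Note that $|q_I|\le1$ and that $q_I$ does not depend on the signs.

**Lemma A.3 (Exponential Moment of the Overlap).** There is $\mu_0>0$, independent of $\tau$, such that
$$\mathbf Ee^{\mu S}-1\le C\mu\,\tau^d\ell^{-2m}\qquad\text{for }0\le\mu\le\mu_0.$$

*Proof.* We bound all moments by a recursion in the manner of Khas'minskii's lemma.

*Step 1: one cube.* Fix $I\in\mathcal I_0$ and rescale $u$ by $1/\ell$, so that $I$ becomes a unit cube. Condition on everything except $(A_*,b_*)$. Lemma A.1 applies with $M_0\asymp1/\tau$ and $M_1\asymp\ell/\tau$, and gives $\mathbf Eq_I^2\le C\tau^d\ell^{-m}$. Hence
$$\mathbf ES\le C\tau^d\ell^{-2m}. \tag{3}$$

Let $I^j\in\mathcal I_j$ be the cube that contains $I$. Its cutoff $\zeta$ equals one on $I$, so its term in $\varphi_0$ is affine there. Lemma A.1 with $M_0=2^{j\beta_0}$ and $M_1=2^{j(\beta_0-1)}$ gives
$$
\mathbf E\big[q_I^2\,\big|\,\text{all variables except }(A_{I^j},b_{I^j})\big]\le C\,2^{-j(\beta_0d-m)}. \tag{4}
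$$

*Step 2: adding a cube.* Fix $I_1,\dots,I_i\in\mathcal I_0$ with $i\ge1$, repetitions allowed. Put $Z:=q_{I_1}^2\cdots q_{I_i}^2$. Let $3I^j$ be the concentric triple of $I^j$.

For $I\in\mathcal I_0$, let $j(I)$ be the largest $j$ such that $3I^j$ contains none of $I_1,\dots,I_i$. Set $j(I)=-1$ if there is no such $j$. Since $I^N=[0,1]^m$, we have $j(I)<N$.

If $j(I)=j\ge0$, the term of $I^j$ in $\varphi_0$ vanishes on $I_1,\dots,I_i$. Thus $Z$ does not depend on $(A_{I^j},b_{I^j})$, and (4) gives
$$\mathbf E[Zq_I^2]\le C2^{-j(\beta_0d-m)}\,\mathbf EZ.$$
The same bound holds for $j=-1$, because $q_I^2\le1$.

If $j(I)=j$, then $3I^{j+1}$ contains one of the $i$ given cubes. There are at most $i\,3^m2^{m(j+1)}$ such $I$. Therefore
$$
\mathbf E[ZS]\le C\,i\,\mathbf EZ\sum_{j\ge-1}2^{-j(\beta_0d-2m)}\le C_3\,i\,\mathbf EZ,
$$
where the series converges because $\beta_0d>2m$.

*Step 3: summation.* Summing over $I_1,\dots,I_i$ gives $\mathbf ES^{i+1}\le C_3\,i\,\mathbf ES^i$. Hence $\mathbf ES^i\le(i-1)!\,C_3^{i-1}\mathbf ES$. For $\mu\le1/(2C_3)$, the exponential series gives $\mathbf Ee^{\mu S}-1\le2\mu\,\mathbf ES$. Now apply (3). ∎

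## B Proofs of Theoretical Results in Section 3

For $\|h\|_{\Lambda^s}\le1$, let $P_h$ be the law under which $X$ is uniform and $Y\in\{-1,1\}$ has conditional mean $h(X)$. It belongs to $\mathcal P_s$ by Hoeffding's lemma. The likelihood ratio of the sample relative to $P_0$ is $\mathcal L_h=\prod_i(1+Y_ih(X_i))$, and
$$\mathbb E_0[\mathcal L_h\mathcal L_{h'}]=(1+\langle h,h'\rangle)^n. \tag{5}$$

**Lemma B.1 (Change of Measure).** Let $(h,g)$ be a random pair of uniformly bounded functions with $\|h\|_{\Lambda^s}\le1$. If $\mathbb E_0\|\hat h\|_2^2\le\rho^2$, then
$$
\tfrac12\,\mathbf E\big[\mathbb E_h\langle\hat h,g\rangle-\mathbb E_{-h}\langle\hat h,g\rangle\big]
\le\rho\,\big(\mathbf E\langle g,g'\rangle^2\big)^{1/4}\big(\mathbf E\sinh^2(n\langle h,h'\rangle)\big)^{1/4}.
$$
For a linear fit, $\sinh$ may be replaced by the identity function.

*Proof.* Put $D_h:=(\mathcal L_h-\mathcal L_{-h})/2$ and $G:=\mathbf E[D_hg]$. The left side equals $\mathbb E_0\langle\hat h,G\rangle$, which is at most $\rho(\mathbb E_0\|G\|_2^2)^{1/2}$. Moreover,
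$$\mathbb E_0\|G\|_2^2=\mathbf E\big[\langle g,g'\rangle\,\mathbb E_0D_hD_{h'}\big].$$
With $t=\langle h,h'\rangle$, (5) gives
$$|\mathbb E_0D_hD_{h'}|=\tfrac12|(1+t)^n-(1-t)^n|\le\sinh(n|t|).$$
The Cauchy–Schwarz inequality proves the first claim.

Under $P_0$ the $Y_i$ are independent uniform signs, independent of the covariates. For a linear fit, replacing $D_h$ by its linear part $\sum_iY_ih(X_i)$ therefore leaves $\mathbb E_0\langle\hat h,G\rangle$ unchanged. The covariance of two such linear parts is $nt$. ∎

**Proof of Theorem 1.** For small constants $c_2,c_3\le1$, take
$$
\tau:=c_3\min\big\{n^{-1/(2s+k+m/\beta)},\,(n\rho^2)^{-1/d}\big\},\qquad r:=c_2\tau^s.
$$
With $\varphi_0$ and $\varphi$ from Appendix A, define
$$
h(u,z):=r\sum_{I\in\mathcal I_0}\sigma_I\,\eta(u_I)\,\psi\Big(\frac{z-\varphi_0(u)}\tau\Big),\qquad
g(u,z):=\tau^{-k}\psi\Big(\frac{z-\varphi(u)}\tau\Big)a(\nabla\varphi(u)).
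$$
By Lemma A.2(2) and the chain rule, the derivatives of $h$ of order $i$ are bounded by $C_ir\tau^{-i}$. Hence $\|h\|_{\Lambda^s}\le1$ for small $c_2$, whatever the relative size of $s$ and $\beta$.

*Step 1: an accurate fit must respond to $h$.* Let $L_y$ be the integral, with $w\equiv1$, over the graph of $\varphi+\tau y$. By Lemma A.2(1), $L_y\in\mathfrak M$ for $|y|_\infty\le1$. A change of variables gives
$$\langle f,g\rangle=\int\psi(y)L_y(f)\,dy$$
for every bounded measurable $f$. Since $\sigma\kappa(y_\sigma)\ge c$ for both signs and $a\ge1$,
$$
\langle h,g\rangle=r\sum_{I\in\mathcal I_0}\sigma_I\kappa(y_{\sigma_I})\int_I\eta(u_I)\,a(\nabla\varphi)\,du\ge cr. \tag{6}
$$
The left side in Lemma B.1 is therefore at least $cr-\|\psi\|_1R(\hat h;\mathfrak M)$.

*Step 2: overlap of $g$ and $g'$.* We have
$$\langle g,g'\rangle=\tau^{-k}\int\kappa\big((\varphi-\varphi')/\tau\big)\,a(\nabla\varphi)\,a(\nabla\varphi')\,du.$$
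On matrices with entries in $[-1,1]$, the smooth function $a$ equals an absolutely convergent trigonometric series. Substitute $\nabla\varphi=A_*+(\nabla\varphi-A_*)$. Each exponential becomes a product of two factors of modulus one. One depends only on $A_*$, and the other does not depend on $(A_*,b_*)$.

Apply Lemma A.1 to each term, with $M_0=M_1\asymp1/\tau$, and sum by Minkowski's inequality. This gives
$$\mathbf E\langle g,g'\rangle^2\le C\tau^{d-2k}. \tag{7}$$

*Step 3: overlap of $h$ and $h'$.* We have
$$
n\langle h,h'\rangle=\lambda\sum_{I\in\mathcal I_0}\sigma_I\sigma_I'q_I,\qquad
\lambda:=nr^2\tau^k\ell^m\le Cn\tau^{2s+k+m/\beta}. \tag{8}
$$
For small $c_3$, $2\lambda^2\le\mu_0$. Use $\sinh^2t=(\cosh2t-1)/2$, average over the signs using $\cosh t\le e^{t^2/2}$, and apply Lemma A.3:
$$
\mathbf E\sinh^2(n\langle h,h'\rangle)\le\tfrac12\big(\mathbf Ee^{2\lambda^2S}-1\big)
\le C\lambda^2\tau^d\ell^{-2m}=Cn^2r^4\tau^{d+2k}.
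$$

*Step 4: conclusion.* Lemma B.1 now yields
$$
cr-C\,R(\hat h;\mathfrak M)\le C\,r\rho\sqrt{n\tau^d}\le Cc_3^{d/2}r .
$$
The constants do not depend on $c_3$. Taking $c_3$ small gives $R(\hat h;\mathfrak M)\ge c\tau^s$. ∎

**Proof of Theorem 2.** For $\tau\le1/4$, take
$$\varphi(u):=\tfrac12\mathbf 1+A_*u+b_*,\qquad r:=c_2\tau^s,\qquad h:=r\,\psi((z-\varphi(u))/\tau).$$
Define $g$ and $L_y$ as in the previous proof. Then $L_y\in\mathfrak F$, $\langle h,g\rangle\ge r$, and (7) holds.

Write $n\langle h,h'\rangle=\lambda q$, where now $\lambda:=nr^2\tau^k$. We have $|q|\le1$, and $\mathbf Eq^2\le C\tau^d$ by Lemma A.1. Since $\sinh^2(\lambda q)\le\lambda^2q^2e^{2\lambda}$, Lemma B.1 gives
$$
r-C\,R(\hat h;\mathfrak F)\le C\,r\rho\sqrt{n\tau^d}\,e^{\lambda/2}. \tag{9}
$$

For a linear fit the factor $e^{\lambda/2}$ is absent. Taking $\tau=c_3(n\rho^2)^{-1/d}$ proves part 2.

For part 1, first suppose $\rho\le\rho_n^*$. Put $t:=\log(e+\rho_n^*/\rho)$, which is at most $C\log n$, and take $\tau:=c_3(t/n)^{1/(2s+k)}$. Then $\lambda\le t$ and $\rho/\rho_n^*\le(e+1)e^{-t}$. The right side of (9) is at most
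$$Cc_3^{d/2}\,r\,t^{d/(4s+2k)}e^{-t/2}\le Cc_3^{d/2}r.$$
Taking $c_3$ small proves the claim.

If $\rho>\rho_n^*$, we need only the bound $cr_n^*$, which follows as in Chen and Gao (2025). Take $\tau=n^{-1/(2s+k)}$ and fix one realization of $h$. Some $L_y$ has $|L_y(h)|\ge cr$. By (5), the $\chi^2$ divergence between the sample laws under $P_h$ and $P_0$ is at most $e-1$. Le Cam's two-point method gives the bound. ∎

**Proof of Theorem 3.** Let $\ell$ be dyadic, and choose $\tau\in\{\ell^\beta,\ell\}$, with $n\tau^{2s+k}\ell^m\asymp1$. Let $\mathcal I_0$ be the dyadic cubes of side $\ell$. Let $\psi_0$ be smooth and compactly supported, with $\psi_0(y)=y_1$ on $[-1,1]^k$. For a sign vector $\sigma$, put
$$
H_\sigma(u):=\sum_{I\in\mathcal I_0}\sigma_I\eta(u_I),\qquad
h_\sigma(u,z):=c_2\tau^sH_\sigma(u)\,\psi_0\big((z-\tfrac12\mathbf 1)/\tau\big).
$$
For small $c_2$, $\|h_\sigma\|_{\Lambda^s}\le1/2$.

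By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), there are $M\ge2^{\ell^{-m}/8}$ sign vectors, any two of which differ in at least one eighth of their entries. The Kullback–Leibler divergence between two of the sample laws is at most
$$Cn\|h_\sigma-h_{\sigma'}\|_2^2\le Cc_2^2\ell^{-m}\le\tfrac14\log M.$$
By Fano's inequality, every rule for selecting among them errs with probability at least $1/2$ under one of them.

Let $\mathbf e_1$ be the first unit vector of $\mathbb R^k$. Two members of $\mathfrak M$ separate $h_\sigma$ from $h_{\sigma'}$:

- With $\varphi=\frac12\mathbf 1+c\ell^\beta H_\sigma\mathbf e_1$ and $w\equiv1$, we get $L(h_\sigma-h_{\sigma'})\ge c\tau^{s-1}\ell^\beta$.
- With $\varphi=\frac12\mathbf 1+\tau\mathbf e_1$ and $w=c\ell^\gamma H_\sigma$, we get $L(h_\sigma-h_{\sigma'})\ge c\tau^s\ell^\gamma$.

Select the hypothesis nearest to $(\hat L)$ in the supremum over $\mathfrak M$. An error forces the simultaneous loss to be at least half the separation. The choice $\tau=\ell^\beta$ gives $c\bar r_n$, and the choice $\tau=\ell$ gives $c\tilde r_n$. ∎

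## C Proofs of Theoretical Results in Section 4

Write $N_J(f):=\|f\|_\infty+J^{-1}\mathrm{Lip}(f)$. The basis functions $\chi_\nu(x)(Jx-\nu)^\iota$ have $N_J\le C$, and their supports overlap boundedly. Hence
$$
N_J(F_J[\theta])\le C|\theta|_\infty,\qquad\|F_J[\theta]\|_2^2\le CJ^{-d}|\theta|^2. \tag{10}
$$

**Lemma C.1 (Codes).** For a suitable $C_2=C_2(d,p)$, the following hold.

1. If $t\le p$ and $\|f\|_{\Lambda^t}\le B'$ for a fixed $B'\ge1$, then on each block some code is within $CB'K^{-t}$ of $f$.
2. An affine function with bounded coefficients is within $Cn^{-p}$ of a code on each block.
3. $\sum_J|\mathcal T_J|\le n^{C}$, with $C=C(d,p)$.

*Proof.* For part 1, take $\Delta\in[B'K^{-t},2B'K^{-t})$. On each cell, take the Taylor polynomial of $f$ at the center and round its rescaled coefficients to $\Delta\mathbb Z$. The result is within $C(d,p)\Delta$ of $f$ on that cell and its neighbors. These polynomials form a code if $C_2=2C(d,p)$.

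For part 2 there is no Taylor error, so we may take $\Delta\asymp n^{-p}$.

For part 3, order the cells of a block so that each cell after the first is adjacent to an earlier one. There are at most $n^C$ choices on the first cell. By equivalence of norms on polynomials, there are at most $C$ choices on each later cell. A block has $O(\log n)$ cells, so it carries at most $n^C$ codes. The numbers of blocks, precisions, groups and net points are also polynomial in $n$. ∎

Let $\bar\theta_J$ be the least squares array with $h_0(X_i)$ in place of $Y_i$.

**Lemma C.2 (Admissibility of the Truth).** Let $s\le p$. There is an event $\Omega$, depending only on the covariates, with probability at least $1-n^{-2}$, on which the following hold for all $J\le J_n$.

1. $\|F_J[\bar\theta_J]-h_0\|_\infty\le CJ^{-s}$.
2. For every $v$, the variable $v^\top(\hat\theta_J-\bar\theta_J)$ is conditionally sub-Gaussian with variance proxy $C|v|^2J^d/n$.

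For large $C_1$, the family $(\bar\theta_J)$ is $s$-admissible with probability at least $1-2n^{-2}$, on a subevent of $\Omega$.

*Proof.* Let $G_\nu$ be the unnormalized Gram matrix of the monomials $(JX_i-\nu)^\iota$ over the observations in $Q_\nu$. Let $\Omega$ be the event that every box contains at most $CnJ^{-d}$ observations and has $G_\nu\succeq cnJ^{-d}I$. The corresponding expectations satisfy such bounds, and $nJ^{-d}\ge\log^2n$. Bernstein's inequality for each matrix entry and a union bound give the stated probability.

On $Q_\nu$, $h_0$ is within $CJ^{-s}$ of its Taylor polynomial at $\nu/J$. Least squares reproduces polynomials. On $\Omega$, the fitted coefficients are therefore within $CJ^{-s}$ of the rescaled Taylor coefficients. So the fitted polynomial is within $CJ^{-s}$ of $h_0$ wherever $|Jx-\nu|_\infty\le2$. This gives part 1. By equivalence of norms on polynomials, it also gives (A2) with $t=s$. The constants are uniform in $s\le p$.

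Next, $v^\top(\hat\theta_J-\bar\theta_J)$ is a linear combination of the errors. By bounded overlap, its squared coefficients sum to at most
$$C\sum_\nu v_\nu^\top G_\nu^{-1}v_\nu\le C|v|^2J^d/n.$$
This is part 2. A union bound over the $n^C$ tests gives (A1). ∎

**Proof of Theorem 4.** Work on the last event of Lemma C.2. The selected $t$ is at least $s-1/\log n$, so $J^{-t}\le eJ^{-s}$ for all $J\le J_n$. For the selected family, put
$$e_J:=F_J[\theta_J-\bar\theta_J],\qquad f_J:=e_{2J}-e_J.$$

*Step 1: basic bounds.* For any family,
$$F_{2J}[\theta_{2J}]-F_J[\theta_J]=\sum_{\nu,\nu'}\chi_\nu\chi_{\nu'}(\pi_{\nu'}-\pi_\nu),$$
where $\nu$ runs over level $J$ and $\nu'$ over level $2J$. Both $(\theta_J)$ and $(\bar\theta_J)$ satisfy (A2). With Lemma C.2(1), this gives
$$
N_J(f_J)\le CJ^{-s},\qquad\|\hat h-h_0-e_J\|_\infty\le CJ^{-s}. \tag{11}
$$
Both families also satisfy (A1), so
$$
|v^\top(\theta_J-\bar\theta_J)|\le C|v|\sqrt{J^d\log n/n}\qquad\text{for }v\in\mathcal T_J. \tag{12}
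$$
Using the nets, each group of entries of $\theta_J-\bar\theta_J$ has Euclidean norm at most $C\sqrt{J^d\log n/n}$. There are at most $CJ^d/\log n+1$ groups. By (10),
$$
N_J(e_J)\le C\sqrt{J^d\log n/n},\qquad\|e_J\|_2\le C\sqrt{(J^d+\log n)/n}. \tag{13}
$$
Taking $J\asymp n^{1/(2s+d)}$ in (11) and (13) gives $\|\hat h-h_0\|_2\le C\rho_n^0$. Taking $J\asymp(n/\log n)^{1/(2s+d)}$ gives part 1.

*Step 2: approximation by sheets.* Fix $L\in\mathfrak M$. On each block of resolution $K$, use Lemma C.1 to replace $\varphi$ and $\omega$ by codes, with errors $CK^{-\beta}$ and $CK^{-\alpha}$. Let $L_K$ be the sum of the resulting sheets, and put
$$\delta(J,K):=\min\{1,JK^{-\beta}\}+K^{-\alpha}.$$
For every Lipschitz $f$,
$$|(L-L_K)(f)|\le C\,\delta(J,K)\,N_J(f). \tag{14}$$

Let $D$ be the part of $L_{2K}-L_K$ over one block of resolution $2K$. It is a difference of two sheets over a cube of volume $V\asymp K^{-m}\log n$. Each entry of $v_J(D)$ is the integral over this cube of a function bounded by $C\delta(J,K)$. For a given entry, the integrand vanishes outside a set of volume $CJ^{-m}$. For a given $u$, it is nonzero for boundedly many entries. Hence
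$$
|v_J(D)|^2\le|v_J(D)|_\infty\,|v_J(D)|_1\le C\,\delta(J,K)^2J^{-m}V. \tag{15}
$$
Apply (12) and sum over the $1/V$ blocks. The factor $\log n$ cancels, and we obtain
$$
|(L_{2K}-L_K)(e_J)|\le C\,T(J,K),\qquad T(J,K):=\delta(J,K)\sqrt{J^kK^m/n}. \tag{16}
$$
The functional $L_{K_0}$ is a single sheet, and the same argument gives
$$|L_{K_0}(e_J)|\le C\sqrt{J^k\log n/n}. \tag{17}$$
Both (16) and (17) also hold with $f_J$ in place of $e_J$.

*Step 3: chaining.* Choose powers of two
$$J_0\asymp n^{1/(2s+d)},\qquad\bar J\asymp n^{1/(2s+k+m/\beta)}.$$
Then $J_0\le\bar J\le J_n$, because $\beta>1$ and $2s>m$. By (11),
$$
|L(\hat h-h_0)|\le C\bar r_n+|L(e_{J_0})|+\sum_{J_0\le J<\bar J}|L(f_J)|.
$$
For $J_0\le J\le\bar J$, let $K_J$ be the largest power of two with $J^{2s+k}K_J^m\le n$. Then $c\bar J^{1/\beta}\le K_J\le CJ_0$, so $K_0\le K_J\le n$. In the term of level $J$, write
$$L=L_{K_0}+\sum_{K_0\le K<K_J}(L_{2K}-L_K)+(L-L_{K_J}).$$

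By (11) and (14), the last piece applied to $f_J$ is at most $CJ^{-s}\delta(J,K_J)\le CT(J,K_J)$. By (13) and (14), the last piece applied to $e_{J_0}$ is at most $C\tilde r_n\sqrt{\log n}$, since $K_{J_0}\asymp J_0$. The terms (17) sum to at most $C\sqrt{\bar J^k\log n/n}\le C\bar r_n$. Therefore
$$
|L(\hat h-h_0)|\le C\bar r_n+C\tilde r_n\sqrt{\log n}+C\sum_{J_0\le J\le\bar J}\ \sum_{K\le K_J}T(J,K).
$$
The right side does not depend on $L$.

*Step 4: the double sum.* We have $T(2J,K)\ge\sqrt2\,T(J,K)$. For fixed $K$, the sum over $J$ is thus bounded by a multiple of its last term. The values $K\le\bar J^{1/\beta}$ contribute at most
$$C\sum_{K\le\bar J^{1/\beta}}\sqrt{\bar J^kK^m/n}\le C\bar r_n.$$

For $\bar J^{1/\beta}<K\le CJ_0$, put $J(K):=(n/K^m)^{1/(2s+k)}$. The contribution of $K$ is at most a multiple of
$$J(K)^{1-s}K^{-\beta}+J(K)^{-s}K^{-\alpha}.$$
As $K$ doubles, each summand forms a geometric sequence of length $O(\log n)$, with a ratio independent of $n$.

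The first sequence runs from order $\bar r_n$ to order $J_0^{1-s-\beta}\le C\tilde r_n$. Under Assumption 3 its ratio is less than one, and its sum is $O(\bar r_n)$. Otherwise $\bar r_n\le\tilde r_n$, and its sum is $O(\tilde r_n\log n)$.

The second sequence runs from order $\bar r_n\bar J^{-\alpha/\beta}$ to order $\tilde r_n$. Its sum is $O(\bar r_n+\tilde r_n\log n)$. This proves part 2.

*Step 5: flat sets.* For $L\in\mathfrak F$, Lemma C.1(2) gives one sheet over $[0,1]^m$ whose codes are within $Cn^{-p}$ of $\varphi$ and $\omega$. The arguments for (14) and (17), with (11) and (13), give
$$|L(\hat h-h_0)|\le C\big(J^{-s}+\sqrt{J^k\log n/n}+Jn^{-p}\big).$$
Taking $J\asymp(n/\log n)^{1/(2s+k)}$ proves part 3.

*Step 6: expectations.* Condition (A2) gives $\|\hat h\|_\infty\le C\log n$ for every sample. The exceptional event therefore adds at most $C\log n/n$ to $\mathrm{PE}$ and to $U$. ∎

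**Proof of Theorem 5.** The lower bounds follow from Theorems 1 and 2, since $\mathfrak F\subset\mathfrak M$. For large $C_*$, Theorem 4 with $p\ge\max\{s,\beta\}$ gives $R_n(\rho)\le C\bar r_n$.

For the remaining upper bound, consider the linear fit $F_J[\hat\theta_J]\mathbf 1_\Omega$. As in (15), $|v_J(L)|^2\le CJ^{-m}$ for $L\in\mathfrak M$. By Lemma C.2 and (10), this fit has
$$
\mathrm{PE}\le C\big(J^{-s}+\sqrt{J^d/n}\big),\qquad R\le C\big(J^{-s}+\sqrt{J^k/n}\big).
$$
Let $J$ be the largest power of two not exceeding $\min\{c(n\rho^2)^{1/d},\,n^{1/(2s+k)}\}$. Then $J\le J_n$, because $2s>m$. Choosing first $c$ small and then $C_*$ large gives $\mathrm{PE}\le\rho$. Finally,
$$R\le CJ^{-s}\le C\max\{r_n^*,(n\rho^2)^{-s/d}\}.$$
Since $r_n^*\le\bar r_n$, the better of the two fits attains the stated frontier. ∎

**Proof of Corollary 1.** Let $\phi_1$ be the derivative of $\phi$ in its first argument. By Taylor's theorem, $\Gamma_L(\hat h)-\Gamma_L(h_0)$ is a functional (1) of $\hat h-h_0$ with weight $w\,\phi_1(h_0(x),x)$, plus $O(\|\hat h-h_0\|_\infty^2)$.

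As a function of $u$, this weight has uniformly bounded Hölder norm of order $\min\{\gamma,s,\beta\}\ge m/2$. The enlarged class therefore satisfies Assumption 3, and Theorem 4(2) bounds the linear term by $C\bar r_n$.

By Theorem 4(1), the remainder is $O((\log n/n)^{2s/(2s+d)})$. This is $o(r_n^*)$, because $2s+d>2m$. ∎

## D Proofs of Theoretical Results in Section 5

**Proof of Proposition 1.** Part 1 follows from Theorem 4(2) and Assumption 3.

For part 2, use the random $h$ from the proof of Theorem 1, with $\tau=c_3n^{-1/(2s+k+m/\beta)}$. By (6), there is $c_4>0$ such that every realization has $|L(h)|\ge c_4\bar r_n$ for some $L\in\mathfrak M$.

By (5), (8) and Lemma A.3, the $\chi^2$ divergence of the mixture of sample laws from the sample law under $P_0$ is
$$
\mathbf E(1+\langle h,h'\rangle)^n-1\le\mathbf Ee^{\lambda^2S/2}-1\le C\tau^{d-2m/\beta}\to0 .
$$

Let $E$ be the event that every interval contains zero and has length less than $c_4\bar r_n$. Under each $P_h$, coverage fails on $E$, so $P_h(E)\le0.05$. Hence $P_0(E)\le0.05+o(1)$. Under $P_0$, all intervals contain zero with probability at least $0.95$. Subtracting gives the claim. ∎
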